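\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mk}{\mathsf{mark}}
\newcommand{\arr}[1]{\xrightarrow{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Size of Generic and Minimal Representatives for\\
Incomplete Databases under Closed Powerset Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the open world assumption, the core of an incomplete database is both a canonical and a smallest equivalent instance. For Closed Powerset semantics (PCWA), Forssell, Kharlamov and Thorstensen showed that minimal equivalent instances are not unique, and proposed the union of the \emph{multicore} as a canonical representative. If a smallest equivalent instance has $s$ atoms, their representative has at most $s^2$. We show that $\Omega(s^2)$ atoms are needed in the worst case by every representative function that is \emph{generic}, that is, commutes with renaming of constants. In fact, there are arbitrarily large instances with $n$ atoms that are equivalent to instances with $O(\sqrt n/\eps)$ atoms, but on which no generic equivalence-preserving transformation, computable or not, saves more than $\eps n$ atoms. We prove two further tight bounds. An equivalence class that contains an instance with at most $s$ atoms can contain $2^{\Theta(s^2\log s)}$ instances of size $\Theta(s^2)$ that have no proper equivalent subinstance or image. For instances whose nulls form a forest, the multicore gives a $\sqrt n$-approximation of a smallest equivalent instance in polynomial time, and approximation within $n^{1/2-\eps}$ is NP-hard. All lower bounds use one ternary relation and an unbounded number of constants.
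\end{abstract}

\section{Introduction}

\paragraph*{Cores in Data Exchange}
A data exchange system has to store one incomplete instance out of many that have the same meaning. Under the open world assumption the usual choice is the core \cite{FKP}, which has three virtues. It is a smallest equivalent instance. It can be reached by discarding redundant parts in any order. And it is \emph{generic} in the sense of Chandra and Harel \cite{CH}: if the constants of the input are renamed, then the constants of the output are renamed in the same way. Genericity is a basic requirement on database transformations. It is met by every language that can only compare data values for equality.

Closed Powerset semantics, or PCWA \cite{GLS}, is finer than the open world semantics. Two instances are PCWA-equivalent when each is covered by homomorphic images of the other. Forssell, Kharlamov and Thorstensen \cite{FKT} showed that minimal equivalent instances are then no longer unique. In place of the core they introduced a finite set $\varpi(A)$ of subinstances of $A$, the \emph{multicore}. The union $\chi_p(A)$ of its members, with their nulls kept apart, is a canonical representative of the equivalence class of $A$.

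\paragraph*{Problems of Size}
The members of the multicore may repeat much of the same material, so $\chi_p(A)$ can be wasteful. There are three natural ways in which one might try to do better:
\begin{itemize}
\item \textbf{[Another representative:]} replace $\chi_p$ by a more economical generic construction;
\item \textbf{[Local minimization:]} pass to equivalent subinstances and images for as long as possible; or
\item \textbf{[Approximation:]} give up genericity, and search for a small equivalent instance in polynomial time, on inputs for which equivalence is tractable.
\end{itemize}

\paragraph*{What Is Known So Far}
Let $s$ be the least number of atoms of an instance equivalent to $A$. It follows easily from \cite{FKT} that $\chi_p(A)$ has at most $s^2$ atoms. It is also shown there that every equivalent instance without a proper equivalent subinstance is an image of $\chi_p(A)$, so there are at most $2^{O(s^2\log s)}$ such instances. The authors observe that members of the multicore can often be glued together to save space, and their examples show that different gluings can be incompatible. They do not determine how much can be saved, and we know of no later publication that does.

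\paragraph*{Our Approach to Generic Representatives}
We construct an instance whose multicore consists of $p$ trees of size $\Theta(p)$, together with a common ground part. The trees differ only in a name attached to the root. Any two of them can share only a small fraction of their atoms. Nevertheless, all of them fit into an equivalent instance of size $O(p)$ if we assign them distinct words of an error-correcting code. This assignment breaks the symmetry between the names. We show that in an equivalent instance that keeps the symmetry, most atoms of a tree have $p$ distinct copies. A generic transformation has to keep the symmetry.

\paragraph*{Our Approach to Minimization}
The other two bounds also come from families of trees. For local minimization, we glue the trees along light parts in a way that blocks all further gluing. For approximation, the trees encode tuples of vertices of a graph. The main step is to show that every dense pattern of sharing, however irregular, yields a large independent set.

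Our contributions are as follows. The lower bounds are for one ternary relation, and the instances use an unbounded number of constants.
\begin{itemize}
\item Every generic representative function for PCWA has worst-case size $\Omega(s^2)$, so $\chi_p$ is optimal up to a constant factor (Corollary~\ref{cor:generic}). On some instances with $n$ atoms and $s=O(\sqrt n/\eps)$, no generic equivalence-preserving transformation saves more than $\eps n$ atoms (Theorem~\ref{thm:generic}). Both results are unconditional.
\item The bounds $O(s^2)$ on the size and $2^{O(s^2\log s)}$ on the number of subinstance-minimal equivalent instances are tight. They are attained together, by instances that are minimal in all three senses of \cite{FKT} (Theorem~\ref{thm:minimal}).
\item For instances with $n$ atoms whose nulls form a forest, the multicore approximates $s$ within $\sqrt n$ in polynomial time. It is NP-hard to approximate $s$ within $n^{1/2-\eps}$ on these instances (Theorem~\ref{thm:hard}).
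\end{itemize}

Section~\ref{sec:prelim} recalls the definitions, and Section~\ref{sec:upper} derives the upper bounds from \cite{FKT}. Section~\ref{sec:trees} introduces families of trees. Sections~\ref{sec:generic}, \ref{sec:minimal} and~\ref{sec:hard} prove the three lower bounds and can be read independently of each other. Section~\ref{sec:disc} discusses related work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Instances and Covers}

The schema is fixed. An \emph{instance} is a finite non-empty set of atoms whose terms are constants or nulls. It is \emph{complete} if it has no nulls. Its \emph{size} $|A|$ is its number of atoms. A \emph{homomorphism} $A\to B$ maps terms to terms, fixes constants, and sends atoms of $A$ to atoms of $B$. It is \emph{strongly surjective} if every atom of $B$ is the image of an atom of $A$, and $B$ is then called an \emph{image} of $A$. We write $A\cong B$ if $A$ and $B$ are isomorphic, that is, equal up to renaming of nulls. A subinstance $C$ of $A$ is \emph{reflective} if some homomorphism $A\to C$ is the identity on $C$.

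Under PCWA an instance represents the finite non-empty unions of its complete images. We write $A\equiv B$ if $A$ and $B$ represent the same complete instances. Say that $A$ \emph{covers} $B$ if every atom of $B$ is in the image of some homomorphism $A\to B$. We only use the following characterization.

\begin{proposition}[{\cite[Theorem 10.1]{GLS}}]
$A\equiv B$ if and only if $A$ covers $B$ and $B$ covers $A$.
\end{proposition}

In particular, equivalent instances contain the same constants. We put
\[\opt(A)=\min\{|B| : B\equiv A\}.\]
An instance is \emph{sub-minimal} if it has no proper equivalent subinstance. It is \emph{img-minimal} if every strongly surjective homomorphism from it to an equivalent instance is an isomorphism. The third notion in \cite{FKT}, \emph{rfl-minimality}, only excludes proper equivalent reflective subinstances, and so follows from sub-minimality.

The \emph{null graph} of $A$ has the nulls of $A$ as vertices. Two of them are adjacent if they occur in a common atom. We call $A$ a \emph{forest instance} if its null graph is a forest.

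\subsection{Generic Transformations}

For a permutation $\pi$ of the constants, $\pi(A)$ is the result of applying $\pi$ to the constants in $A$.

\begin{definition}
A \emph{transformation} is a function $\Phi$ from instances to instances such that $\Phi(A)\equiv A$ for all $A$. It is a \emph{representative function} if $A\equiv B$ implies $\Phi(A)\cong\Phi(B)$. It is \emph{generic} if, for every permutation $\pi$ of the constants, $A'\cong\pi(A)$ implies $\Phi(A')\cong\pi(\Phi(A))$.
\end{definition}

This is the usual form of genericity for transformations that may invent new values (cf.\ \cite{AK}). A transformation may create nulls freely, and it need not be computable.

\subsection{Multicores}

An atom $k$ of $A$ is \emph{maximal} if, whenever an endomorphism of $A$ sends an atom $k'$ to $k$, some endomorphism sends $k$ to $k'$. Let $C_k$ be the core of $A$ with the terms of $k$ held fixed. It is a reflective subinstance of $A$. The \emph{multicore} $\varpi(A)$ is obtained from the instances $C_k$, for $k$ maximal, by repeatedly discarding one that is isomorphic to a reflective subinstance of another. The instance $\chi_p(A)$ is the union of the members of $\varpi(A)$, after renaming their nulls apart.

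\begin{proposition}[{\cite[Section 6]{FKT}}]\label{prop:fkt}\leavevmode
\begin{enumerate}
\item $\chi_p(A)\equiv A$. Moreover, $A\equiv B$ if and only if $\varpi(A)=\varpi(B)$ up to isomorphism of the members.
\item Every sub-minimal instance equivalent to $A$ is an image of $\chi_p(A)$.
\item Let $k$ be maximal in $A$ and let $C$ be a reflective subinstance of $A$. Then $C_k$ is isomorphic to a reflective subinstance of $C$ if and only if $k$ is in the image of some homomorphism $C\to C_k$.
\end{enumerate}
\end{proposition}

\section{The Size of the Multicore}\label{sec:upper}

The upper bounds are direct consequences of Proposition~\ref{prop:fkt}. They hold for every fixed schema.

\begin{proposition}\label{prop:upper}
Let $n=|A|$ and $s=\opt(A)$.
\begin{enumerate}
\item $\chi_p$ is a generic representative function, and $|\chi_p(A)|\le s^2$. Hence the smaller of $A$ and $\chi_p(A)$ has at most $s\sqrt n$ atoms.
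\item Up to isomorphism, at most $2^{O(s^2\log s)}$ sub-minimal instances are equivalent to $A$. Each has at most $s^2$ atoms.
\item On instances whose null graphs have bounded treewidth, equivalence can be decided, and $\chi_p$ can be computed, in polynomial time.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) A permutation of the constants carries homomorphisms to homomorphisms, so it commutes with the construction of the multicore. Take $B\equiv A$ with $|B|=s$. Then $\varpi(A)=\varpi(B)$ has at most one member for each atom of $B$, and each member is a subinstance of $B$. Finally, $\min(n,s^2)\le\sqrt{ns^2}$.

(2) All these instances are images of $\chi_p(A)$. Up to isomorphism, an image is determined by a partition of the $O(s^2)$ terms of $\chi_p(A)$.

(3) For such an instance, dynamic programming decides in polynomial time whether a partial map extends to a homomorphism into a given instance \cite{CR}. This suffices to test covers and maximality. To compute $C_k$, delete atoms other than $k$ for as long as $A$ has a homomorphism fixing $k$ into what remains. Proposition~\ref{prop:fkt}(3) tells us which of the $C_k$ to discard.
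\end{proof}

\section{Our Instances: Families of Trees}\label{sec:trees}

From now on the schema consists of one ternary relation $R$. For a constant $\lambda$ we write $x\arr{\lambda}y$ for the atom $R(x,\lambda,y)$. We call $\lambda$ its \emph{label}, and $y$ a \emph{$\lambda$-successor} of $x$. One label, $\mk$, is reserved. If $R(x,\mk,a)$ is an atom, we say that $x$ \emph{has mark} $a$.

\begin{definition}
A \emph{tree} is an instance whose nulls are arranged in a rooted tree, and whose atoms are of three kinds:
\begin{itemize}
\item one \emph{edge} $x\arr{\lambda}y$ for every null $x$ and every child $y$ of $x$, where edges leaving the same null have distinct labels;
\item \emph{entries} $c\arr{\lambda}y$, where $c$ is a constant and $y$ is a null other than the root; and
\item atoms $R(x,\mk,a)$, where $x$ is a null and $a$ is a constant.
\end{itemize}
Edges and entries do not use the label $\mk$.
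\end{definition}

The entries control which children can stay in place when a homomorphism moves their parent to a constant.

\begin{definition}
A \emph{family} consists of a complete instance $K$ and at least two trees $T_w$, $w\in\Omega$, with disjoint sets of nulls and with roots $\rho^w$, such that:
\begin{itemize}
\item[(F1)] every $T_w$ has a homomorphism to $K$; and
\item[(F2)] for all $v\ne w$, the root $\rho^w$ has a mark that $\rho^v$ does not have.
\end{itemize}
We put $E_w=K\cup T_w$. The \emph{instance of the family} is $A=\bigcup_w E_w$.
\end{definition}

Clearly $A$ is a forest instance. The nulls of $T_w$ carry the superscript $w$, which we omit when it is clear.

\begin{lemma}\label{lem:rigid}
If a homomorphism $f:E_v\to A$ sends some term to $\rho^w$, then $v=w$ and $f$ is the inclusion.
\end{lemma}
\begin{proof}
The term is a null. It must be $\rho^v$, because every other null occurs in the third position of an atom and $\rho^w$ does not. Then $v=w$ by (F2). If $f$ fixes a null $x$ and $x\arr{\lambda}y$ is an edge, then $f$ fixes $y$, since $y$ is the only $\lambda$-successor of $x$ in $A$.
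\end{proof}

\begin{lemma}\label{lem:glue}
Let $A$ be the instance of a family.
\begin{enumerate}
\item If $B\equiv A$, then for each $w$ there are homomorphisms $e_w:E_w\to B$ and $r_w:B\to E_w$ such that $r_w\circ e_w$ is the identity.
\item If such homomorphisms exist and $B=\bigcup_w e_w(E_w)$, then $B\equiv A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Since $A$ and $B$ cover each other, there are $f:A\to B$ and $g:B\to A$ such that $\rho^w$ is in the image of $g\circ f$. By Lemma~\ref{lem:rigid}, $g\circ f$ is the identity on $E_w$. By (F1) there is a homomorphism $h:A\to E_w$ that is the identity on $E_w$. Let $e_w$ be the restriction of $f$, and let $r_w=h\circ g$.

(2) The $e_w$ combine to a strongly surjective homomorphism $A\to B$. The images of the $r_w$ are the $E_w$, whose union is $A$.
\end{proof}

A \emph{gluing} of $A$ is an image $B$ obtained by identifying some nulls with each other, but never two nulls of the same tree. We regard each $E_v$ as a subinstance of $B$. By Lemma~\ref{lem:glue}(2), to show that $B\equiv A$ it suffices to give, for every $v$, a homomorphism $r_v:B\to E_v$ that is the identity on $E_v$. In our lower bounds, on the other hand, $B$ is an arbitrary equivalent instance and need not be a gluing.

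\section{Generic Representatives in PCWA}\label{sec:generic}

\subsection{A Symmetric Instance}

Let $q$ be a prime and let $t\ge2$. Put $V=\F_q^t$, $Q=q^t$ and $V^*=V\setminus\{0\}$. We write $\ip{\cdot}{\cdot}$ for the standard bilinear form on $V$. Choose a prime $p$ with $Q^2/2<p\le Q^2$, and a set $\Omega$ of $p$ constants, the \emph{names}.

In this section $i$ and $i'$ range over $\F_q$, and $j$ and $\delta$ range over $V^*$. Besides the names we use constants $\kappa_i$, $c_\delta$ and $\star$, and labels $i$ and $(i,j)$. The tree $T_w$ has the nulls $\rho$, $u_i$ and $x_{i,j}$. Its root $\rho$ has the mark $w$, and its other atoms are
\[
\rho\arr{i}u_i,\qquad \kappa_i\arr{i}u_i,\qquad u_i\arr{(i,j)}x_{i,j},\qquad c_\delta\arr{(i,j)}x_{i,j}\ \text{ whenever }\ip{\delta}{j}=0 .
\]
In $K$, every $\kappa_i$ has every name as a mark. The other atoms of $K$ are
\[
\kappa_i\arr{i'}c_\delta\qquad\text{and}\qquad c_\delta\arr{(i,j)}\star\qquad\text{for all }i,i',j,\delta .
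\]
For (F1), send $\rho$ to $\kappa_0$, the $u_i$ to any $c_\delta$, and the $x_{i,j}$ to $\star$. Condition (F2) is clear. Let $A$ be the instance of this family. Each $j$ is orthogonal to $Q/q-1$ vectors of $V^*$, so
\[
|T_w|=1+2q+q(Q-1)+q(Q-1)(Q/q-1)=Q^2-Q+2q+1 .
\]
Also $|K|=qp+q^2(Q-1)+q(Q-1)^2\le 3qQ^2$. Therefore $|A|\ge Q^4/4$, and
\begin{equation}\label{eq:sizeA}
|A|=(1+o(1))\,pQ^2\qquad\text{for fixed $q$ and $t\to\infty$.}
\end{equation}

\begin{lemma}\label{lem:small}
$\opt(A)\le 7qQ^2$.
\end{lemma}
\begin{proof}
Since $p\le Q^2$, we can assign distinct pairs $(a_w,b_w)\in V^2$ to the names $w$. Put $w(i)=a_w+ib_w$. If $v\ne w$, then $v(i)=w(i)$ for at most one $i$. Let $B$ be the gluing obtained by the renaming
\[
u_i^w\mapsto u_{i,w(i)},\qquad x^w_{i,j}\mapsto x_{i,j,\ip{w(i)}{j}} .
\]
Outside $K$, there are $p(q+1)\le 2qQ^2$ atoms that contain a root. At most $qQ^2$ further atoms contain a null $u_{i,a}$. The remaining atoms are entries of the nulls $x_{i,j,b}$, and there are at most $q^2(Q-1)(Q/q-1)\le qQ^2$ of them. So $|B|\le7qQ^2$.

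Fix $v$. We define $r_v$ on the nulls outside $E_v$:
\begin{itemize}
\item for $w\ne v$, send $\rho^w$ to $\kappa_i$ if $w(i)=v(i)$, and to $\kappa_0$ if there is no such $i$;
\item for $a\ne v(i)$, send $u_{i,a}$ to $c_{a-v(i)}$;
\item for $b\ne\ip{v(i)}{j}$, send $x_{i,j,b}$ to $\star$.
\end{itemize}
Marks and entries are preserved. For $w\ne v$, the edge $\rho^w\arr{i}u_{i,w(i)}$ goes to the entry $\kappa_i\arr{i}u^v_i$ if $w(i)=v(i)$, and to an atom of $K$ otherwise. For $a\ne v(i)$, put $\delta=a-v(i)$. The edge $u_{i,a}\arr{(i,j)}x_{i,j,\ip{a}{j}}$ goes to the entry $c_\delta\arr{(i,j)}x^v_{i,j}$ if $\ip{\delta}{j}=0$, and to $c_\delta\arr{(i,j)}\star$ otherwise. All other edges lie in $E_v$. Hence $B\equiv A$.
\end{proof}

\subsection{The Cost of Symmetry}

We first show that a homomorphism between two different members moves most leaves to a constant.

\begin{lemma}\label{lem:overlap}
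Let $v\ne w$. Every homomorphism $f:E_w\to E_v$ sends at least $(q-1)(Q-Q/q)$ of the nulls $x^w_{i,j}$ to $\star$.
\end{lemma}
\begin{proof}
In $E_v$ only the constants $\kappa_i$ have mark $w$, so $f(\rho^w)=\kappa_{i_0}$ for some $i_0$. Let $i\ne i_0$. The $i$-successors of $\kappa_{i_0}$ are the constants $c_\delta$, so $f(u^w_i)=c_\delta$ for some $\delta$. There are $Q-Q/q$ vectors $j$ with $\ip{\delta}{j}\ne0$. For each of them, $\star$ is the only $(i,j)$-successor of $c_\delta$.
\end{proof}

Let $\pi$ permute $\Omega$ in a single cycle and fix all other constants. Then $\pi(A)\cong A$.

\begin{lemma}\label{lem:sym}
If $B\equiv A$ and $\pi(B)\cong B$, then $|B|\ge(1-1/q)^2\,p\,Q\,(Q-q)$.
\end{lemma}
\begin{proof}
By assumption there is a permutation $\sigma$ of the terms of $B$ that agrees with $\pi$ on constants, and maps nulls to nulls and atoms to atoms. Write its order as $p^a b$ with $b$ coprime to $p$, and replace $\sigma$ by $\sigma^b$. Now $\sigma$ still permutes $\Omega$ in a single cycle and fixes all other constants. Its order is a power of $p$, so every term that it moves has an orbit of size at least $p$.

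Fix a name $v$, let $w=\sigma(v)$, and take $e_v$ and $r_v$ from Lemma~\ref{lem:glue}(1). Let $\theta$ act as $\sigma^{-1}$ on constants, and send each null of $T_w$ to the corresponding null of $T_v$. Then $\theta$ maps the atoms of $E_w$ to atoms of $E_v$. The composite
\[f=r_v\circ\sigma\circ e_v\circ\theta\]
fixes all constants, so it is a homomorphism $E_w\to E_v$. If $\sigma$ fixes $e_v(x^v_{i,j})$, then $f(x^w_{i,j})=x^v_{i,j}\ne\star$. By Lemma~\ref{lem:overlap}, there are therefore at least $(q-1)(Q-Q/q)$ pairs $(i,j)$ for which the orbit of $e_v(x^v_{i,j})$ has at least $p$ elements.

Take such a pair, an element $y$ of the orbit, and one of the $Q/q-1$ vectors $\delta$ orthogonal to $j$. Since $\sigma$ fixes $c_\delta$ and the label $(i,j)$, the instance $B$ contains $c_\delta\arr{(i,j)}y$. Different choices give different atoms. Hence
\[|B|\ge (q-1)(Q-Q/q)\cdot p\cdot(Q/q-1)=(1-1/q)^2\,p\,Q\,(Q-q).\qedhere\]
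\end{proof}

\begin{theorem}\label{thm:generic}
For every $0<\eps<1$ there are arbitrarily large forest instances $A$, over one ternary relation, such that
\begin{enumerate}
\item $\opt(A)\le 56\sqrt{|A|}/\eps$; and
\item $|\Phi(A)|\ge(1-\eps)|A|$ for every generic transformation $\Phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a prime $q$ with $2/\eps<q\le4/\eps$. Part (1) follows from Lemma~\ref{lem:small} and $Q^2\le2\sqrt{|A|}$. If $\Phi$ is generic, then $A\cong\pi(A)$ gives $\Phi(A)\cong\pi(\Phi(A))$, so Lemma~\ref{lem:sym} applies to $\Phi(A)$. Since $(1-1/q)^2>1-\eps$, part (2) follows from \eqref{eq:sizeA} for all large $t$.
\end{proof}

\begin{corollary}\label{cor:generic}
Over one ternary relation, every generic representative function $\chi$ satisfies
\[\max\{|\chi(B)| : |B|\le s\}=\Omega(s^2).\]
For $\chi_p$ this maximum is at most $s^2$.
\end{corollary}
\begin{proof}
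Let $s$ be large. Take $q=2$ and the largest $t$ with $14Q^2\le s$, so that $Q^2>s/56$. By Lemma~\ref{lem:small} there is $B\equiv A$ with $|B|\le s$. By Lemma~\ref{lem:sym}, $|\chi(B)|=|\chi(A)|\ge pQ(Q-2)/4=\Omega(s^2)$. The upper bound is Proposition~\ref{prop:upper}(1).
\end{proof}

\begin{remark}
Genericity cannot be dropped. One can fix an enumeration of all instances and represent each class by the first of its smallest members. On the other hand, it does not help to let $\Phi$ treat a fixed finite set of constants specially, since the names can be chosen outside that set.
\end{remark}

\section{Minimal Instances in PCWA}\label{sec:minimal}

We turn to local minimization. The construction enlarges the situation in \cite[Section 5]{FKT}, where two members of a multicore can share either of two nulls but not both.

Let $m=\ell^2$ with $\ell\ge2$. Take a set $\Omega$ of $m$ names, a set $J$ of $m$ labels, two further labels $0$ and $1$, and constants $\kappa_0$ and $\kappa_1$. In this section $i$ ranges over $\{0,1\}$ and $j$ over $J$. The tree $T_w$ has the nulls $\rho$, $y_i$, $u_j$ and $x_{j,i}$. Its root $\rho$ has the mark $w$, and its other atoms are
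\[
\rho\arr{i}y_i,\qquad \kappa_i\arr{i}y_i,\qquad y_0\arr{j}u_j,\qquad u_j\arr{i}x_{j,i},\qquad \kappa_i\arr{i}x_{j,i}.
\]
In $K$, both $\kappa_0$ and $\kappa_1$ have every name as a mark. Moreover, $K$ contains $\kappa\arr{\lambda}\kappa'$ for all $\kappa,\kappa'\in\{\kappa_0,\kappa_1\}$ and all $\lambda\in J\cup\{0,1\}$. Sending all nulls to $\kappa_0$ shows (F1), and (F2) is clear. Let $A$ be the instance of this family.

\begin{lemma}\label{lem:small2}
$\opt(A)\le15m+9$.
\end{lemma}
\begin{proof}
Identify corresponding nulls of all the trees, except for $\rho$ and $y_1$. The gluing has $6m+8$ atoms in $K$, $5m+1$ shared atoms, and four further atoms for each tree. For $r_v$, send $\rho^w$ and $y_1^w$ to $\kappa_0$ for all $w\ne v$.
\end{proof}

We now glue differently. For each $j\in J$, choose a bijection
\[\beta_j=(\beta_{j,0},\beta_{j,1}):\Omega\to\{1,\dots,\ell\}^2 .\]
Let $B_\beta$ be the gluing that identifies all the nulls $y_1^w$, and identifies $x^v_{j,i}$ with $x^w_{j,i}$ whenever $\beta_{j,i}(v)=\beta_{j,i}(w)$. The nulls $u_j^w$ remain distinct, so $|B_\beta|\ge3m^2$.

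\begin{lemma}\label{lem:stuck}
$B_\beta\equiv A$. Every homomorphism $r:B_\beta\to E_v$ that is the identity on $E_v$ sends all nulls outside $E_v$ to constants.
\end{lemma}
\begin{proof}
We first define $r_v$. For $w\ne v$, send $\rho^w$ to $\kappa_1$. Send $u_j^w$ to $\kappa_i$ if $\beta_{j,i}(w)=\beta_{j,i}(v)$; this holds for at most one $i$. Send all remaining nulls outside $E_v$ to $\kappa_0$. An edge from a null outside $E_v$ to a null of $E_v$ goes to an entry. Every other atom outside $E_v$ goes to an atom of $K$. Hence $B_\beta\equiv A$.

Now let $r$ be given, and let $w\ne v$. The term $r(\rho^w)$ has mark $w$, and has the shared null $y_1$ as a $1$-successor. So it is $\kappa_1$. The $0$-successors of $\kappa_1$ lie in $\{\kappa_0,\kappa_1\}$, and so do the $j$-successors of $\kappa_0$ and $\kappa_1$. Hence $r(y_0^w)$ and all $r(u_j^w)$ lie in $\{\kappa_0,\kappa_1\}$.

It remains to consider a null $x=x^{w'}_{j,i}$ with $\beta_{j,i}(w')\ne\beta_{j,i}(v)$. Since $\beta_j$ is a bijection, there is $w\ne v$ with $\beta_{j,i}(w)=\beta_{j,i}(w')$ and $\beta_{j,1-i}(w)=\beta_{j,1-i}(v)$. The children of $u^w_j$ are then $x$ and $x^v_{j,1-i}$. The second is fixed by $r$, which forces $r(u_j^w)=\kappa_{1-i}$. All $i$-successors of $\kappa_{1-i}$ are constants, so $r(x)$ is a constant.
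\end{proof}

\begin{lemma}\label{lem:min}
$B_\beta$ is sub-minimal and img-minimal.
\end{lemma}
\begin{proof}
In $B_\beta$, the only null with mark $v$ is $\rho^v$, and each null has at most one $\lambda$-successor for each label $\lambda$. Let $B'\equiv A$, with $e_v$ and $r_v$ as in Lemma~\ref{lem:glue}(1). Then $e_v(\rho^v)$ is a null of $B'$ with mark $v$.

Suppose that $B'\subseteq B_\beta$. Then $e_v(\rho^v)=\rho^v$, and following the edges shows that $e_v$ is the inclusion. This holds for all $v$, so $B'=B_\beta$.

Suppose that $h:B_\beta\to B'$ is strongly surjective. The atom that gives $e_v(\rho^v)$ the mark $v$ has a preimage, so $h(\rho^v)=e_v(\rho^v)$. Thus $r_v\circ h$ fixes $\rho^v$, and by Lemma~\ref{lem:rigid} it is the identity on $E_v$. By Lemma~\ref{lem:stuck}, it sends no other term to a null of $E_v$. So $h$ identifies no null of $E_v$ with any other term. Every null lies in some $E_v$, so $h$ is injective, and hence an isomorphism.
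\end{proof}

\begin{theorem}\label{thm:minimal}
For every large $s$ there is a forest instance $A$ over one ternary relation, with $\opt(A)\le s$, that is equivalent to $2^{\Omega(s^2\log s)}$ pairwise non-isomorphic instances, each of which has $\Omega(s^2)$ atoms and is sub-minimal, img-minimal and rfl-minimal.
\end{theorem}
\begin{proof}
Take the largest square $m$ with $15m+9\le s$. By Lemmas~\ref{lem:small2}--\ref{lem:min}, it remains to count the $B_\beta$. An isomorphism $B_\beta\to B_{\beta'}$ fixes the names, so it sends $\rho^w$ to $\rho^w$. Following the edges, it sends $x^w_{j,i}$ to $x^w_{j,i}$. Thus $\beta_{j,i}$ and $\beta'_{j,i}$ induce the same partition of $\Omega$, for all $j$ and $i$. For a given $j$, the two partitions determine $\beta_j$ up to $(\ell!)^2$ choices. So the number of isomorphism types is at least
\[\bigl(m!/(\ell!)^2\bigr)^m=2^{(1-o(1))\,m^2\log_2m}.\qedhere\]
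\end{proof}

By Proposition~\ref{prop:upper}(2), both the size and the number are optimal up to the implied constants.

\section{Approximate Minimization in PCWA}\label{sec:hard}

We now allow transformations that are not generic, but ask for polynomial time. For arbitrary instances, equivalence is already NP-complete \cite{FKT}. For forest instances, equivalence and the multicore are tractable, and the only difficulty left is to decide what to glue. We use the following theorem.

\begin{proposition}[Zuckerman \cite{Zuc}]\label{prop:zuc}
For every $\eps>0$, it is NP-hard to approximate the chromatic number of a graph with $N$ vertices within a factor of $N^{1-\eps}$.
\end{proposition}

\subsection{The Instance of a Graph}

Fix an integer $d\ge2$. Let $G$ be a graph with $N$ vertices and chromatic number $\gamma$. After adding a vertex, we may assume that $G$ has an isolated vertex $o$. Choose a prime $q$ with $N\le q\le2N$, and regard $V(G)$ as a subset of $\F_q$. Put $\Omega=V(G)^d$ and $m=N^d$. We assume that $N$ is so large that
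\begin{equation}\label{eq:large}
N\ge2d\log_2(2mq).
\end{equation}

Two tuples $v,w\in\Omega$ are \emph{compatible} if $v_i$ and $w_i$ are non-adjacent for every coordinate $i$. Every tuple is compatible with itself and with $\mathbf o=(o,\dots,o)$. The elements of $\F_q^2$ are called \emph{points}. For $w=(w_0,\dots,w_{d-1})$, let
\[S_w=\Bigl\{\bigl(a,\textstyle\sum_i w_ia^i\bigr):a\in\F_q\Bigr\}.\]
Then $|S_w|=q\ge d$, and $|S_v\cap S_w|<d$ for $v\ne w$.

As constants we use the tuples in $\Omega$, the points, the pairs $[i,a]$ with $0\le i<d$ and $a\in V(G)$, and two symbols $\star$ and $\sharp$. These sets are taken to be disjoint. The tree $T_w$ consists of:
\begin{itemize}
\item a root $\rho$ with the marks $[i,w_i]$ for $0\le i<d$;
\item an edge $\rho\arr{\sharp}z$, where the null $z$ has the mark $w$; and
\item for each $\tau\in S_w$, a path of nulls $x_{\tau,0},\dots,x_{\tau,m+1}$, called the \emph{leg} $\tau$, with the atoms
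\[\rho\arr{\tau}x_{\tau,0}\arr{\tau}x_{\tau,1}\arr{\tau}\cdots\arr{\tau}x_{\tau,m+1}\qquad\text{and}\qquad\star\arr{\tau}x_{\tau,1}.\]
\end{itemize}
The instance $K$ contains the following atoms, for all $g\in\Omega$ and all points $\tau$:
\begin{itemize}
\item $g$ has the mark $[i,a]$ whenever $a$ is not adjacent to $g_i$;
\item $g\arr{\tau}g$ and $\star\arr{\tau}g$;
\item if $\tau\in S_g$, then $g\arr{\tau}\star$, and $\tau$ has the mark $g$; and
\item if $\tau\notin S_g$, then $g\arr{\sharp}\tau$.
\end{itemize}

Every $w$ is compatible with some $g\ne w$. Sending $\rho$ and all legs to $g$, and $z$ to a point of $S_w\setminus S_g$, shows (F1). Condition (F2) is clear. Let $A_G$ be the instance of this family. It can be computed in polynomial time. We have $|K|=O(mq^2)$ and $|T_w|=O(mq)$, so
\begin{equation}\label{eq:sizeG}
|A_G|=O(N^{2d+1}).
\end{equation}

\begin{lemma}\label{lem:mode}
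Let $v\ne w$, let $f:E_w\to E_v$ be a homomorphism, and put $g=f(\rho^w)$. Then $g\in\Omega$, $g\ne w$, and $g$ is compatible with $w$. For each $\tau\in S_w\setminus S_g$, the map $f$ sends the whole leg $\tau$ to $g$.
\end{lemma}
\begin{proof}
The terms of $E_v$ that have all the marks of $\rho^w$ are the tuples compatible with $w$. The term $f(z)$ is a $\sharp$-successor of $g$, so it is a point outside $S_g$. It has the mark $w$, so it lies in $S_w$. Thus $g\ne w$. Finally, if $\tau\notin S_g$, then $g$ is the only $\tau$-successor of $g$.
\end{proof}

\subsection{From Colourings to Equivalent Instances}

\begin{lemma}\label{lem:complete}
$\opt(A_G)=O(N^2m\gamma^d)$.
\end{lemma}
\begin{proof}
Colour $G$ with $\gamma$ colours. Partition $\Omega$ according to the colours of the coordinates, but put $\mathbf o$ in a class of its own. This gives at most $\gamma^d+1$ classes, each consisting of pairwise compatible tuples. For $v$ and $w$ in the same class, $\tau\in S_v\cap S_w$ and $j\ge1$, identify $x^v_{\tau,j}$ with $x^w_{\tau,j}$. The size of this gluing is at most
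\[|K|+m(d+2+2q)+(\gamma^d+1)q^2(m+1)=O(N^2m\gamma^d).\]

Fix $v$. Different classes share no nulls, so we can define $r_v$ on each class $I$ separately. If $v\in I$, put $g=v$. Otherwise choose $g\notin I$ compatible with all of $I$: take $g=\mathbf o$, unless $I=\{\mathbf o\}$, in which case any other tuple will do. For each $w\in I\setminus\{v\}$:
\begin{itemize}
\item send $\rho^w$ to $g$, and $z^w$ to a point of $S_w\setminus S_g$;
\item if $v\in I$ and $\tau\in S_w\cap S_v$, send $x^w_{\tau,0}$ to $\star$; the rest of this leg lies in $E_v$ and is fixed;
\item send all other legs of $T_w$ to $g$.
\end{itemize}
These rules agree on shared nulls. In the second case, the first two edges of the leg go to $v\arr{\tau}\star$ and $\star\arr{\tau}x^v_{\tau,1}$, which are atoms of $E_v$. All other atoms outside $E_v$ go to atoms of $K$.
\end{proof}

\subsection{From Equivalent Instances to Colourings}

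Let $B\equiv A_G$ be arbitrary, and fix $e_w$ and $r_w$ as in Lemma~\ref{lem:glue}(1). For $1\le j\le m$, consider the following sets of atoms of $B$:
\[Z_j(w)=\bigl\{e_w\bigl(x^w_{\tau,j}\arr{\tau}x^w_{\tau,j+1}\bigr):\tau\in S_w\bigr\},\qquad Z_j=\bigcup_{w\in\Omega}Z_j(w).\]

\begin{lemma}\label{lem:levels}
The sets $Z_1,\dots,Z_m$ are pairwise disjoint.
\end{lemma}
\begin{proof}
Suppose that an atom with label $\tau$ lies in both $Z_j(w)$ and $Z_{j'}(v)$. Then $r_v\circ e_w$ sends $x^w_{\tau,j}$ to $x^v_{\tau,j'}$. A walk of $m+1-j$ edges with label $\tau$ starts at the first null. The longest such walk from the second null in $E_v$ has $m+1-j'$ edges. So $j\ge j'$, and by symmetry $j=j'$.
\end{proof}

Fix $j$ and write $Z(w)$ for $Z_j(w)$. This set has exactly one atom with each label $\tau\in S_w$. So if $g\ne w$, fewer than $d$ of its atoms have a label in $S_g$. For $w\ne v$, put $g_v(w)=r_v(e_w(\rho^w))$. An atom $g\arr{\tau}g$ is called a \emph{loop at $g$}. Lemma~\ref{lem:mode} and the identity $r_v\circ e_v=\mathrm{id}$ give:
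\begin{itemize}
\item[(a)] $g_v(w)$ is a tuple that differs from $w$ and is compatible with $w$;
\item[(b)] if $g=g_v(w)$ and the label of $y\in Z(w)$ is not in $S_g$, then $r_v(y)$ is a loop at $g$;
\item[(c)] if $y\in Z(v)$, then $r_v(y)$ is not a loop.
\end{itemize}

Call a pair of non-empty sets $F\subseteq\Omega$ and $Y\subseteq Z_j$ \emph{thick} if
\[|Z(w)\cap Y|\ge2d\log_2(2|Y|)\qquad\text{for all }w\in F.\]
The next lemma is the main step. In its proof, one incompatible pair lets us split a thick pair into smaller ones. A tuple loses at most $2d$ atoms in the process, and it loses any only when $Y$ is at least halved.

\begin{lemma}\label{lem:thick}
Let $(F,Y)$ be thick. If every set of pairwise compatible tuples in $F$ has at most $\alpha$ elements, then $|F|\le\alpha|Y|$.
\end{lemma}
\begin{proof}
We use induction on $|Y|$. Note that $\alpha\ge1$. Put $D=2d\log_2(2|Y|)$. Since $|Y|\ge D\ge 2d$, we have $D-2d=2d\log_2|Y|>0$. If the tuples of $F$ are pairwise compatible, we are done. Otherwise fix incompatible $u,v\in F$.

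Suppose first that some $y\in Z(v)\cap Y$ lies in no $Z(w)$ with $w\in F\setminus\{v\}$. Then $(F\setminus\{v\},Y\setminus\{y\})$ is thick, and $|F|\le1+\alpha(|Y|-1)\le\alpha|Y|$. So we may assume that
\begin{equation}\label{eq:shared}
\text{every atom of $Z(v)\cap Y$ lies in $Z(w)$ for some $w\in F\setminus\{v\}$.}
\end{equation}
For $g\in\Omega$, put
\[F_g=\{w\in F\setminus\{v\}:g_v(w)=g\},\qquad Y_g=\{y\in Y: r_v(y)\text{ is a loop at }g\}.\]
The sets $F_g$ partition $F\setminus\{v\}$. The sets $Y_g$ are pairwise disjoint, and by (c) they miss $Z(v)$.

\emph{Case 1: $|Y_g|\le|Y|/2$ for all $g$.} By (a) and (b), each $w\in F_g$ satisfies $|Z(w)\cap Y_g|\ge D-d$. So $(F_g,Y_g)$ is thick whenever $F_g$ is non-empty. By induction,
\[|F|\le1+\alpha\sum_g|Y_g|\le1+\alpha(|Y|-1)\le\alpha|Y|.\]

\emph{Case 2: $|Y_h|>|Y|/2$ for some $h\in\Omega$.} Put
\[F'=F\setminus(F_h\cup\{v,h\}),\qquad Y'=\Bigl\{y\in\bigcup_{g\ne h}Y_g:\text{the label of $y$ is not in }S_h\Bigr\}.\]
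We claim that $F'$ is non-empty. If $h=v$, then $u\notin F_h$ by (a), and so $u\in F'$. If $h\ne v$, choose $y\in Z(v)\cap Y$ with a label outside $S_h$. By \eqref{eq:shared}, $y\in Z(w)$ for some $w\in F\setminus\{v\}$. The label of $y$ shows that $w\ne h$, and (b) and (c) show that $w\notin F_h$. So $w\in F'$.

Let $w\in F'$ and $g=g_v(w)$. Then $g\ne h$, and $w$ differs from both $g$ and $h$. By (b), every atom of $Z(w)\cap Y$ with a label outside $S_g\cup S_h$ lies in $Y'$. Hence $|Z(w)\cap Y'|\ge D-2d$. As $|Y'|<|Y|/2$, the pair $(F',Y')$ is thick.

Now let $w\in F\setminus F'$. Then $Z(w)$ misses $Y'$. For $w=v$ this follows from (c), for $w=h$ from the condition on labels, and for $w\in F_h$ from (b). So $(F\setminus F',Y\setminus Y')$ is thick as well. Both $Y'$ and $Y\setminus Y'$ are proper subsets of $Y$, and induction gives $|F|\le\alpha|Y'|+\alpha|Y\setminus Y'|=\alpha|Y|$.
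\end{proof}

\begin{lemma}\label{lem:sound}
$\opt(A_G)\ge m\bigl(\gamma/(1+\ln N)\bigr)^d$.
\end{lemma}
\begin{proof}
For non-empty $U\subseteq V(G)$, let $\alpha(U)$ be the size of a largest independent subset of $U$. Choose $U$ so that $\eta=|U|/\alpha(U)$ is as large as possible. Repeatedly removing a largest independent set from $G$ leaves at most a fraction $1-1/\eta$ of the remaining vertices at each step. Therefore $\gamma\le\lceil\eta\ln N\rceil\le\eta(1+\ln N)$.

A set of pairwise compatible tuples in $U^d$ projects to an independent set in every coordinate, so it has at most $\alpha(U)^d$ elements. Since $|Z_j|\le mq$ and $|Z_j(w)|=q\ge N$, the pair $(U^d,Z_j)$ is thick by \eqref{eq:large}. Lemma~\ref{lem:thick} gives $|Z_j|\ge\eta^d$ for each $j$, and Lemma~\ref{lem:levels} gives $|B|\ge m\eta^d$.
\end{proof}

\begin{theorem}\label{thm:hard}
Consider forest instances $A$ over one ternary relation, and let $n=|A|$.
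\begin{enumerate}
\item An equivalent instance with at most $\sqrt n\cdot\opt(A)$ atoms can be computed in polynomial time.
\item For every $0<\eps<1/2$, it is NP-hard to approximate $\opt(A)$ within a factor of $n^{1/2-\eps}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) is in Proposition~\ref{prop:upper}. For (2), take $d=\lceil3/\eps\rceil$, and suppose that we are given a number $X$ with $\opt(A_G)\le X\le |A_G|^{1/2-\eps}\opt(A_G)$. Put $\gamma'=(1+\ln N)(X/m)^{1/d}$. By Lemma~\ref{lem:sound}, $\gamma'\ge\gamma$. By \eqref{eq:sizeG} and Lemma~\ref{lem:complete},
\[\gamma'\le\gamma\cdot O\bigl(N^{1-2\eps+5/(2d)}\log N\bigr)=\gamma\cdot o(N^{1-\eps}).\]
Graphs of bounded size can be coloured directly, so Proposition~\ref{prop:zuc} applies.
\end{proof}

\begin{corollary}
Let $0<\eps<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm maps every forest instance $A$ over one ternary relation to an equivalent instance with $O(\opt(A)^{2-\eps})$ atoms.
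\end{corollary}
\begin{proof}
The smaller of the input and the output would be within a factor of $O(n^{(1-\eps)/(2-\eps)})$ of the optimum, and this exponent is less than $1/2$.
\end{proof}

\begin{remark}
The semantics OCWA* of \cite{FKT} annotates each null as open or closed, and agrees with PCWA when all nulls are open. If an annotated instance is equivalent to one with only open nulls, then opening all of its own nulls preserves its meaning \cite[Section 7]{FKT}. This changes neither its size nor any symmetry that it has. So Theorem~\ref{thm:generic} and Theorem~\ref{thm:hard}(2) also hold for OCWA*.
\end{remark}

\section{Discussion and Conclusion}\label{sec:disc}

The union of the multicore is at most quadratically larger than a smallest equivalent instance. In the worst case, this bound is improved by no more than a constant factor by any other generic construction, or by stopping at an arbitrary locally minimal instance. Unless $\mathrm P=\mathrm{NP}$, its exponent is not improved by any polynomial-time algorithm, even on forest instances. Under the open world assumption there is no such loss: the core is generic, is the only locally minimal equivalent instance, and is computable in polynomial time for forest instances.

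Symmetry has appeared as an obstacle in data exchange before. Ten Cate, Chiticariu, Kolaitis and Tan \cite{tCCKT} use an automorphism argument to show that their SQL-style transformations need a linear order to compute cores. Their obstacle lies in the language, since the core itself is generic. Theorem~\ref{thm:generic} applies to all generic transformations. Proving size bounds for symmetric objects by counting orbits is a classical method, used for instance by Yannakakis \cite{Yan} for linear programs. In that setting, Kaibel, Pashkovich and Theis \cite{KPT} showed that giving up symmetry can greatly reduce size.

The gluing in Lemma~\ref{lem:small} composes a Reed--Solomon code with a Hadamard code. The sets $S_w$ in Section~\ref{sec:hard} are the polynomial designs of Nisan and Wigderson \cite{NW}, and the use of graph products to amplify a colouring gap goes back to Garey and Johnson \cite{GJ}. A difference between non-redundant and smallest representations is also known for tree patterns \cite{CMNP}. Finally, Green \cite{Gre} showed that covers characterize containment of conjunctive queries under lineage annotations. Reading nulls as variables, our bounds therefore also apply to the minimization of Boolean conjunctive queries with constants in that setting.

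Three questions remain open. We have not determined the best constant in Corollary~\ref{cor:generic}. Our constructions use constants, and we do not know whether Theorem~\ref{thm:hard}(2) holds for forest instances without them. And our trees grow with the instance, so our results do not settle the corresponding bounds for the canonical solutions of one fixed set of source-to-target dependencies.

\end{document}
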